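\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{Assumption}{\begin{assumption}\rm}{\end{assumption}}
\newenvironment{proof}{\addvspace{\medskipamount}\par\noindent{\it Proof}.}
{\unskip\nobreak\hfill$\Box$\par\addvspace{\medskipamount}}
\newcommand{\qed}{\unskip\nobreak\hfill$\Box$\par\addvspace{\medskipamount}}

\newcommand{\brak}[1]{\left(#1\right)}
\newcommand{\crl}[1]{\left\{#1\right\}}
\newcommand{\edg}[1]{\left[#1\right]}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A dimension-free prophet inequality for convex\\ singular control of Brownian motion}
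\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study singular control of a standard $d$-dimensional Brownian motion with a nonnegative, convex,
time-independent running cost and a control cost proportional to Euclidean length. For coercive running costs and the
long-run average criterion, we prove that knowing the whole future of the noise lowers the optimal cost by at most a
universal factor, independent of the dimension and of the running cost. Up to the same factor, normal reflection in a
convex set is optimal and the value is given by a ground state problem. For a finite horizon we obtain a dimension-free
estimate through an explicit quadratic BSDE, at the price of doubling the horizon of the anticipating controller and
adding a term of order $\sqrt{T}$. Two examples show that no universal factor exists for time-dependent running costs
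or for general norms.
\end{abstract}

\section{Introduction}

We consider the problem of holding a Brownian motion in a favorable region by pushing it with a process of finite
variation. In several dimensions this problem has been studied in e.g. \cite{SS89, MT89, MRT92, Kr00, Hy12, DF23}.
Its value solves a PDE with gradient constraint. Bouchard, Cheridito and Hu \cite{BCH18} and Elie, Moreau and
Possama\"i \cite{EMP18} represent the values of such problems, including path-dependent ones, by BSDEs with a
constraint on $Z$. These characterizations are exact, but they do not tell how large the value is in high dimension,
or whether a simple policy comes close to it.

There are two easy bounds. An upper bound is the cost of normal reflection in a fixed set; see \cite{CHT24}.
A lower bound is obtained by revealing the Brownian path to the controller in advance, which leaves a deterministic
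convex program. The second bound becomes exact if anticipation is suitably penalized \cite{Ro07, BF26}, but the exact
penalty is built from the unknown value function. An estimate of the loss without any penalty is called a prophet
inequality, after \cite{KS77}.

In this paper we show that for the long-run average criterion, the two bounds differ by at most a universal factor.
Let $W$ be a standard $d$-dimensional Brownian motion, $f \ge 0$ a convex function and $c > 0$. The cost of a control
$\beta$ with Euclidean total variation $|\beta|_T$ is
\begin{equation} \label{cost}
J_T(\beta) = \E \edg{\int_0^T f(W_t + \beta_t) dt + c |\beta|_T}.
\end{equation}
Write $\lambda(c)$ for the optimal long-run average cost of adapted controls and $\tilde{\lambda}(c)$ for that of
anticipating ones. Our main result states that for coercive $f$,
\begin{equation} \label{main}
\tilde{\lambda}(c) \le \lambda(c) \le \inf_D \frac{\int_D f dx + \frac{c}{2} {\rm Per}(D)}{{\rm Vol}(D)}
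\le \tilde{\lambda}(Cc) \le C \tilde{\lambda}(c),
\end{equation}
where $D$ runs through the nonempty bounded open convex sets and $C$ depends on none of $d$, $f$, $c$. So complete
foresight is worth no more than a fixed reduction of the price of control.

We deduce \eqref{main} from a dimension-free estimate for finite horizons. In the language of \cite{BCH18}, it
concerns the BSDE obtained by replacing the constraint $|Z| \le c$ with one constant Lagrange multiplier. This
estimate compares the horizons $T$ and $2T$ and has an additive error of order $c\sqrt{T}$.

The only earlier comparison for general convex costs known to us comes from online optimization. Against an arbitrary
sequence of convex costs, a non-anticipating player can stay within a factor of order $d$ of the optimum in hindsight
\cite{AGGT, Se19}. Christianson \cite{Ch26} recently proved that this order is optimal for every norm, the Euclidean
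one included. By \eqref{main}, the dimension disappears when the costs are Brownian translates of one function.
Closest in spirit is the one-dimensional work of Lifshits and Setterqvist \cite{LS15}. They compare the energy of the
taut string in a tube around a Brownian path with that of an adapted pursuit, which they construct by minimizing Fisher
information.

The proof turns an anticipating control into an adapted one by hiding it in a small amount of extra noise. The
perturbed state has small relative entropy, and so by a theorem of F\"ollmer \cite{Fo85} it is a Brownian motion with a
small drift in its own filtration. The extra noise has to be controlled too. We do this with a slowed-down copy of the
adapted control we are trying to improve, which leads to a contraction. Balancing a Cameron--Martin shift against the
cost of confining a rescaled Gaussian process is also the idea behind the small ball estimates of Kuelbs and Li
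\cite{KL93}. Here the shift is only of finite variation, and the extra noise must run on a clock that depends on it.

Section \ref{sec:results} contains the precise statements, together with two examples that delimit them.
Section \ref{sec:proofs} contains the proofs.

\section{Results}
\label{sec:results}

Let $(\Omega, {\cal F}, \mathbb{F}, \p)$ be a filtered probability space satisfying the usual conditions and $W$ a
standard $d$-dimensional $\mathbb{F}$-Brownian motion. We assume ${\cal F}_0$ to be atomless, so that the initial
position can be randomized. A {\it control} is a measurable $\R^d$-valued process $\beta$ with RCLL paths of locally
finite variation and $\beta_{0-} = 0$. It need not be adapted. By $|\beta|_t$ we denote its Euclidean total variation on
$[0,t]$, including the initial jump. With $J_T$ as in \eqref{cost}, set
$$
I_T := \inf_{\beta \ {\rm adapted}} J_T(\beta), \qquad \tilde{I}_T := \inf_{\beta} J_T(\beta).
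$$
Except in Proposition \ref{prop:ex}, we work under

\begin{Assumption} \label{ass}
$c > 0$, and $f \colon \R^d \to [0,\infty]$ is convex, lower semicontinuous and not identically $\infty$.
\end{Assumption}

The value $\infty$ allows for state constraints. A state of the form $x + \sigma (W + \beta)$ with a constant matrix
$\sigma$ is covered by replacing $f$ with $f(x + \sigma \, \cdot)$. A constant is called {\it universal} if it depends
on nothing, and in particular not on $d$. Our constants are large, and we have not tried to optimize them.

The long-run values of the adapted and the anticipating problem are
$$
\lambda(c) := \inf_{\beta \ {\rm adapted}} \limsup_{T \to \infty} \frac{J_T(\beta)}{T}
\qquad \mbox{and} \qquad \tilde{\lambda}(c) := \liminf_{T \to \infty} \frac{\tilde{I}_T}{T}.
$$
We compare them with two static quantities,
$$
\lambda_{\rm refl}(c) := \inf_D \frac{\int_D f dx + \frac{c}{2} {\rm Per}(D)}{{\rm Vol}(D)}
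\qquad \mbox{and} \qquad
\lambda_{\rm spec}(c) := \inf_{\varphi} \crl{\int f \varphi^2 dx + c \|\nabla \varphi\|_2},
$$
where $D$ ranges over the nonempty bounded open convex sets and $\varphi$ over the functions in $H^1(\R^d)$ with
$\|\varphi\|_2 = 1$. The ratio in $\lambda_{\rm refl}$ is the long-run cost of normal reflection in $D$.

\begin{theorem} \label{thm:long}
There is a universal constant $C$ such that, whenever $f(x) \to \infty$ for $|x| \to \infty$,
$$
\tilde{\lambda}(c) \le \lambda(c) \le \lambda_{\rm refl}(c) \le \lambda_{\rm spec}(c)
\le \tilde{\lambda}(Cc) \le C \tilde{\lambda}(c).
$$
\end{theorem}

For instance, let $f$ be $0$ on a convex body $K$ and $\infty$ outside, and let $\mu(K)$ be the first Dirichlet
eigenvalue of $-\Delta$ in $K$. Then $\lambda_{\rm spec}(1) = \sqrt{\mu(K)}$. Hence the least length per unit of time
needed to keep $W + \beta$ in $K$ lies between $\sqrt{\mu(K)}/C$ and $\sqrt{\mu(K)}$, with or without foresight.

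We turn to finite horizons. The $Z$-constraint that \cite{BCH18} associates with \eqref{cost} is $|Z| \le c$.
Relaxing it with a constant multiplier $\theta > 0$, after an initial jump to $z \in \R^d$, leads to the BSDE
$$
Y_t = \int_t^T \crl{f(z + W_s) + \frac{\theta}{2} \brak{c^2 - |Z_s|^2}} ds - \int_t^T Z_s dW_s,
$$
which an exponential transformation makes linear. We only need the resulting formula for $Y_0$, and define
$$
S_T := \inf_{z \in \R^d, \, \theta > 0} \crl{c|z| + \frac{\theta c^2 T}{2}
- \frac{1}{\theta} \log \E \exp \brak{- \theta \int_0^T f(z + W_t) dt}}.
$$

\begin{theorem} \label{thm:finite}
There is a universal constant $C$ with the following property. For every $T > 0$ and every control $\beta$ with
$\E |\beta|_{2T} < \infty$, there exist $z \in \R^d$ and a process $b$, progressively measurable in the filtration of $W$,
such that
\begin{align}
|z| + \brak{T \, \E \int_0^T |b_t|^2 dt}^{1/2} &\le C \brak{\E |\beta|_{2T} + \sqrt{T}}, \label{effort}\\
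\E \int_0^T f \brak{z + W_t + \int_0^t b_s ds} dt &\le 8 \, \E \int_0^{2T} f(W_t + \beta_t) dt. \label{running}
\end{align}
Moreover,
\begin{equation} \label{sandwich}
\tilde{I}_T \le I_T \le S_T \le C \brak{\tilde{I}_{2T} + c \sqrt{T}}.
\end{equation}
\end{theorem}

If $f$ is positively homogeneous of degree $p$, one can apply \eqref{effort}--\eqref{running} to
$\sqrt{2}(W_{t/2}, \beta_{t/2})$ and so replace $\tilde{I}_{2T}$ in \eqref{sandwich} with $2^{1+p/2} \tilde{I}_T$.
We do not know whether the longer horizon and the additive term can be avoided in general.

For $r > 0$, let $I(r)$ and $\tilde{I}(r)$ be the infima of the discounted cost
$\E \int_{[0,\infty)} e^{-rt} (f(W_t + \beta_t) dt + c \, d|\beta|_t)$ over adapted controls and over all controls.

\begin{corollary} \label{cor:disc}
There is a universal constant $C$ such that $I(r) \le C (\tilde{I}(r/2) + c/\sqrt{r})$ for all $r > 0$.
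\end{corollary}

Finally, Theorem \ref{thm:long} extends neither to time-dependent running costs nor to arbitrary norms. In the next
statement $c = 1$, and $\lambda$, $\tilde{\lambda}$ are defined as before from the modified cost.

\begin{proposition} \label{prop:ex}
There is a universal constant $C$ such that the following hold for all large $d$.
\begin{enumerate}
\item[{\rm (i)}] Let $i(k) \in \{1, \dots, d\}$ be congruent to $k$ modulo $d$. For the running cost
$f(t,x) = |x_{i(\lfloor t \rfloor)}|$, one has $\tilde{\lambda} \le 2$ and $\lambda \ge \sqrt{\log d}/C$.
\item[{\rm (ii)}] Let $f$ be $0$ on $[-1,1]^d$ and $\infty$ outside, and measure total variation in the norm
$$
\|x\| := \inf \Big\{ t > 0 : \sum_{i=1}^d e^{|x_i|/t} \le 2d \Big\}.
$$
Then $\tilde{\lambda} \le C$ and $\lambda \ge (\log \log d)/C$.
\end{enumerate}
\end{proposition}

\section{Proofs}
\label{sec:proofs}

By the {\it entropy} of a continuous process on a compact time interval we mean the relative entropy of its law with
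respect to Wiener measure. We use the standard properties of relative entropy: convexity, the chain rule, monotonicity
under measurable maps, Pinsker's inequality and the Gibbs variational principle. We also need two facts from
\cite{Fo85}; see \cite{Le13} for proofs.
\begin{itemize}
\item[(E1)] If $B$ is a Brownian motion and $b$ is progressively measurable in its filtration, the entropy of
$B + \int_0^{\cdot}b_t dt$ is at most $\frac{1}{2} \E \int |b_t|^2 dt$.
\item[(E2)] A process with finite entropy $H$ can be written in its own filtration as $B + \int_0^{\cdot} \gamma_t dt$,
with a Brownian motion $B$ and a progressively measurable $\gamma$ such that $\frac{1}{2} \E \int |\gamma_t|^2 dt = H$.
\end{itemize}

The first lemma serves to remove superfluous noise.

\begin{lemma} \label{lemma:proj}
Let $B$ be a Brownian motion in a filtration $({\cal G}_t)$ and
$R_t = R_0 + B_t + M_t + \int_0^t \gamma_s ds$, $t \le T$. Suppose that $R_0$ is integrable and ${\cal G}_0$-measurable,
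$\gamma$ is progressively measurable with $\E \int_0^T |\gamma_s| ds < \infty$, and $M$ is a square-integrable
martingale with $M_0 = 0$ and $\langle M^i, B^j \rangle = 0$ for all $i,j$. Then
$$
\E [R_t \mid {\cal F}^B_t] = \E R_0 + B_t + \int_0^t b_s ds,
$$
where $b$ is a progressively measurable version of $\E [\gamma_s \mid {\cal F}^B_s]$.
\end{lemma}

\begin{proof}
The increments of $B$ after $s$ are independent of ${\cal G}_s$. So $\E[R_0 \mid {\cal F}^B_t] = \E R_0$ and
$\E [\gamma_s \mid {\cal F}^B_t] = b_s$ for a.e. $s \le t$. Every element of $L^2({\cal F}^B_t)$ is a constant plus a
stochastic integral with respect to $B$, and is therefore orthogonal to the components of $M_t$.
\end{proof}

The second lemma says that if a drift of size $\eta$ suffices to keep $f$ small, then Brownian fluctuations over one unit
of time hardly need any control. What matters is that the bound is $o(\eta^2)$.

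\begin{lemma} \label{lemma:bridge}
There is a universal constant $C_0$ with the following property. Let $0 < \eta \le 1$, $t^* = (10 \eta)^{-2}$ and
$\xi_t = z + B_t + \int_0^t b_s ds$, where $z \in \R^d$, $B$ and $b$ are as in {\rm (E1)}, and $\E |b_t|^2 \le \eta^2$ for
a.e. $t \le t^*$. If $\E f(\xi_{t^*}) \le m < \infty$, then a Brownian bridge $\Theta$ from $0$ to $0$ of duration at
most $1$ satisfies
$$
\p \Big[ \sup_t f(z + 10 \Theta_t) > 5m \Big] \le C_0 \eta^4.
$$
\end{lemma}

\begin{proof}
By (E1), the entropy of $\xi - z$ on $[0,t^*]$ is at most $1/200$. By Pinsker's inequality, the probabilities of any
set under the laws of $\xi_{t^*}$ and $z + B_{t^*}$ differ by at most $1/20$. Since $\p[f(\xi_{t^*}) > 5m] \le 1/5$, we get
$\p[f(z + B_{t^*}) \le 5m] \ge 3/4$. So the closed convex symmetric set
$$
K = \crl{x : f(z+x) \le 5m \mbox{ and } f(z-x) \le 5m}
$$
contains $B_{t^*}$ with probability at least $1/2$. In particular, it is the unit ball of a seminorm $\|\cdot\|_K$.
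The $L^4$-norm of a seminorm of a centered Gaussian vector is at most a universal multiple of its median; see
\cite[Section 3.1]{LT91}. By scaling, $\E \|B_1\|_K^4$ is at most a universal multiple of $\eta^4$. A bridge of duration
$h \le 1$ can be realized as $B_t - t B_h/h$, and then $\sup_t \|\Theta_t\|_K \le 2 \sup_{t \le 1} \|B_t\|_K$. The claim
follows from the inequalities of Doob and Markov.
\end{proof}

We now fix three universal constants. Choose $\eta \in (0,1]$ with $C_0 \eta^2 \le 10^{-3}$, and set
$$
q := 10^{-3} \eta^2, \qquad \eps := \frac{q}{1 + 2 \log (1/q) + 2 \cdot 10^5}.
$$
Let $N \ge 1/\eps$ be an integer. Note that $N \ge 34$ and $N \ge t^*$. Denote by ${\cal Q}_N$ the set of pairs $(z,b)$
such that $|z| \le N$, $b$ is progressively measurable in the filtration of $W$, and $\E |b_t|^2 \le \eta^2$ for
a.e. $t \in [0,N]$. For such a pair we write
$$
\xi^{z,b}_t := z + W_t + \int_0^t b_s ds, \qquad m(z,b) := \sup_{t \le N} \E f(\xi^{z,b}_t).
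$$
The next lemma is the main step.

\begin{lemma} \label{lemma:improve}
Let $f$ be Lipschitz, $\beta$ a control with $\E |\beta|_{2N} \le \eps N$, and
$\Gamma = \E \int_0^{2N} f(W_t + \beta_t) dt$. For every $(z,b) \in {\cal Q}_N$ there exists $(z',b') \in {\cal Q}_N$ with
$$
m(z',b') \le \frac{4 \Gamma}{N} + \frac{1}{2} m(z,b).
$$
\end{lemma}

\begin{proof}
Put $X = W + \beta$ and $m = m(z,b)$, which is finite.

{\it Step 1: discretization.} By Fubini's theorem there is an $o \in (0,1)$ such that the times $t_k = o + k - 1$,
$1 \le k \le 2N$, satisfy $\sum_k \E f(X_{t_k}) \le \Gamma$. Set $t_0 = 0$, $u_1 = \beta_{t_1}$ and
$u_k = \beta_{t_k} - \beta_{t_{k-1}}$ for $k \ge 2$. Let $\bar{W}$ and $\bar{\beta}$ be the continuous processes on
$[0,t_{2N}]$ that start at $0$, agree with $W$ and $\beta$ at $t_1, \dots, t_{2N}$, and are linear in between. Let
$\bar{X} = \bar{W} + \bar{\beta}$.

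The event $\{\sum_k |u_k| \le 2 \eps N\}$ has probability at least $1/2$. For the rest of the proof we condition on it,
without changing notation. Then the law of $\bar{W}$ is at most twice its original law, and by convexity of $f \ge 0$,
\begin{equation} \label{barX}
\sum_k |u_k| \le 2 \eps N, \qquad \E \int_{t_1}^{t_{2N}} f(\bar{X}_t) dt \le \sum_k \E f(X_{t_k}) \le 2 \Gamma.
\end{equation}
Let $n_k = \lfloor |u_k| \rfloor$. The vector $n = (n_1, \dots, n_{2N})$ takes finitely many values. It determines a
continuous clock $s$ with $s(0) = 0$, which is linear on each $[t_{k-1},t_k]$ and increases there by
$s_k := 10^{-3}(1 + n_k)$. One has
\begin{equation} \label{clock}
s(t_{2N}) \le 4 \cdot 10^{-3} N \le N.
\end{equation}

{\it Step 2: a perturbed state.} On an extension of the probability space, take two processes $\xi$ and $\Theta$,
independent of each other and of $(W,\beta)$. The process $\xi$ is a copy of $\xi^{z,b}$ with its original law, driven by
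its own Brownian motion. The process $\Theta$ consists of independent Brownian bridges from $0$ to $0$ on the
intervals $[t_{k-1},t_k]$, each conditioned on $\sup_t f(z + 10 \Theta_t) \le 5m$. By Lemma \ref{lemma:bridge}, each
of these conditions has probability at least $1-q$. Define
$$
R_t := \frac{10}{12} \bar{X}_t + \frac{1}{12} (z + 10 \Theta_t) + \frac{1}{12} \xi_{s(t)}, \qquad 0 \le t \le t_{2N}.
$$
Since $\xi$ is independent of $s$, convexity and \eqref{clock} give
\begin{equation} \label{fR}
\E f(R_t) \le \E f(\bar{X}_t) + \frac{5m}{12} + \frac{m}{12} = \E f(\bar{X}_t) + \frac{m}{2}.
\end{equation}

{\it Step 3: its entropy.} We can also write $12 R_t = 2z + 10 V_t + U_{s(t)}$, where
$$
V := \bar{W} + \Theta, \qquad U_v := \xi_v - z + 10 \bar{\beta}_{s^{-1}(v)}, \quad 0 \le v \le s(t_{2N}).
$$
Let $H$ be the relative entropy of the conditional law of $(V,U)$ given $n$ with respect to the law of two independent
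Brownian motions, averaged over $n$. By the chain rule, $H = H_1 + H_2$, where $H_1$ is the mean entropy of $V$ given $n$
and $H_2$ the mean entropy of $U$ given $(V,n)$.

Without any conditioning, $V$ would be a Brownian motion. So given $\{n = \nu\}$, its law has a density with respect to
Wiener measure bounded by $2 (1-q)^{-2N}/\p[n = \nu]$. Therefore
$$
H_1 \le \log 2 + 2N \log \frac{1}{1-q} + \sum_{\nu} \p[n = \nu] \log \frac{1}{\p[n = \nu]}.
$$
The last sum is at most $- \E \log \pi(n)$ for any probability $\pi$. We take $\pi(\nu) = \prod_k (1-q) q^{\nu_k}$.
Using $-\log(1-q) \le 2q$, $\log 2 \le \eps N$ and \eqref{barX}, we obtain
$$
H_1 \le 8qN + \eps N \brak{1 + 2 \log (1/q)}.
$$
By convexity, $H_2$ can only increase if we condition on $(u_k)$ as well. Given $(V,n,(u_k))$, the process $U$ is
$\xi - z$ plus a deterministic drift, equal to $10 u_k/s_k$ on an interval of length $s_k$. By (E1), the inequality
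$|x+y|^2/2 \le |x|^2 + |y|^2$ and $|u_k| \le 1 + n_k$,
$$
H_2 \le \E \edg{\eta^2 s(t_{2N}) + 100 \sum_k \frac{|u_k|^2}{s_k}} \le 4qN + 2 \cdot 10^5 \eps N.
$$
By the choice of $\eps$, it follows that $H \le 13 q N$.

{\it Step 4: its drift.} Set $a = 5/6$ and $A(t) = a^2 t + s(t)/144$. This function is determined by $n$ and satisfies
$\dot{A} \ge a^2$ and $A(t_{2N}) \le 2N$. If $V$ and $U$ were independent Brownian motions, $R \circ A^{-1} - z/6$ would be
a Brownian motion. Hence the mean entropy of this process given $n$ is at most $H$. We apply (E2) for each value of $n$
and undo the time change. In the filtration generated by $R$, with $n$ known at time $0$, this gives
\begin{equation} \label{Rdyn}
R_t = \frac{z}{6} + \int_0^t \gamma_r dr + \int_0^t \dot{A}(r)^{1/2} dB^1_r, \qquad
\E \int_0^{t_{2N}} \frac{|\gamma_r|^2}{\dot{A}(r)} dr \le 26 q N,
\end{equation}
for a Brownian motion $B^1$. Adjoin an independent Brownian motion $B^2$, and let $\kappa = a \dot{A}^{-1/2} \le 1$.
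Then $B^0 = \int \kappa \, dB^1 + \int (1 - \kappa^2)^{1/2} dB^2$ is a Brownian motion, and the martingale part of $R$
equals $a B^0 + M$ with $\langle M^i, (B^0)^j \rangle = 0$.

{\it Step 5: averaging and projection.} Let $\varrho$ be uniformly distributed on $[1, 1 + N/2]$, independent of
everything else and known at time $0$. For $v \in [0,N]$, define the stopping times $\tau_v = \varrho + v/a^2$.
As $N \ge 34$, they lie in $[1, 2N-1] \subseteq [t_1,t_{2N}]$. Each $\tau_v$ has a density bounded by $2/N$ and is
independent of $(R,\gamma,n)$.

In the time-changed filtration, $B_v := a (B^0_{\tau_v} - B^0_{\varrho})$ is a standard Brownian motion. In particular,
it is independent of $(\varrho,n)$. Lemma \ref{lemma:proj} yields
$$
\xi'_v := \E [R_{\tau_v} \mid {\cal F}^B_v] = z' + B_v + \int_0^v b'_r dr, \qquad
z' = \E R_{\varrho}, \quad b'_v = a^{-2} \E [\gamma_{\tau_v} \mid {\cal F}^B_v].
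$$
By \eqref{Rdyn} and the Cauchy--Schwarz inequality,
$$
|z'| \le \frac{|z|}{6} + \E \int_0^{t_{2N}} |\gamma_r| dr \le \frac{N}{6} + (2N \cdot 26 qN)^{1/2} \le N.
$$
Since $\dot{A}(\tau_v)$ is independent of $B$, the conditional Cauchy--Schwarz inequality gives
$$
\E |b'_v|^2 \le a^{-4} \, \E \big[ \dot{A}(\tau_v) \big] \, \E \edg{\frac{|\gamma_{\tau_v}|^2}{\dot{A}(\tau_v)}}
\le a^{-4} \cdot 4 \cdot 52 q \le \eta^2.
$$
Finally, by Jensen's inequality, \eqref{fR} and \eqref{barX},
$$
\E f(\xi'_v) \le \E f(R_{\tau_v}) \le \frac{2}{N} \cdot 2 \Gamma + \frac{m}{2}.
$$
The process $b'$ is a progressively measurable functional of $B$. Evaluating this functional at $W$ on the original
space gives the required element of ${\cal Q}_N$.
\end{proof}

In what follows, $f_j(x) := \inf_y \{f(y) + j|x-y|\}$ for $j \ge 1$. These functions are nonnegative, convex and
Lipschitz, and they increase to $f$.

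\bigskip
\noindent
{\bf Proof of Theorem \ref{thm:finite}}\\
For \eqref{effort}--\eqref{running} we may assume that $\Gamma := \E \int_0^{2T} f(W_t + \beta_t) dt$ is finite.
Suppose first that $T = N$ is an integer with $N \ge 1/\eps$ and $\E |\beta|_{2N} \le \eps N$. Let $m_j$ be the infimum of
$m(z,b)$ over ${\cal Q}_N$ for the cost $f_j$. It is finite, and Lemma \ref{lemma:improve} shows that
$m_j \le 4 \Gamma/N + m_j/2$. So $m_j \le 8 \Gamma/N$, and the sets
$$
\crl{(z,b) \in {\cal Q}_N : \E \int_0^N f_j(\xi^{z,b}_t) dt \le 8 \Gamma + \frac{1}{j}}
$$
are nonempty. They are decreasing, and they are closed, bounded and convex in the Hilbert space
$\R^d \times L^2(dt \otimes d\p)$. By weak compactness they have a common point $(z,b)$. It satisfies \eqref{running}
by monotone convergence, and the left side of \eqref{effort} is at most $2N$.

In the general case, let $L = \E |\beta|_{2T}$, let $N$ be the smallest integer with
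$N \ge \max \{1/\eps, L^2/(\eps^2 T)\}$, and put $h = T/N$. The first case applies to
$$
h^{-1/2} W_{ht}, \qquad h^{-1/2} \beta_{ht}, \qquad f(h^{1/2} \, \cdot),
$$
since $h^{-1/2} L \le \eps N$. Scaling back preserves \eqref{running} and bounds the left side of \eqref{effort} by
$2N h^{1/2} = 2 \sqrt{NT}$. This is at most a universal multiple of $L + \sqrt{T}$.

For \eqref{sandwich} we use the Bou\'e--Dupuis formula \cite{BD98},
\begin{equation} \label{BD}
- \log \E \exp \brak{- \theta \int_0^T f(z + W_t) dt}
= \inf_b \E \int_0^T \crl{\theta f(\xi^{z,b}_t) + \frac{|b_t|^2}{2}} dt,
\end{equation}
where $b$ ranges over the square-integrable processes that are progressively measurable in the filtration of $W$.
Since $f$ may be infinite, we include the argument. The inequality ``$\le$'' follows from (E1) and the Gibbs principle.
If the left side is finite, it equals the expected cost $\theta \int f$ plus the entropy under the corresponding Gibbs
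measure. Applying (E2), Lemma \ref{lemma:proj} and Jensen's inequality under that measure gives ``$\ge$''.

Inserting \eqref{BD} into the definition of $S_T$ and minimizing over $\theta$, we get
$$
S_T = \inf_{z,b} \crl{c|z| + c \brak{T \, \E \int_0^T |b_t|^2 dt}^{1/2} + \E \int_0^T f(\xi^{z,b}_t) dt}.
$$
By the Cauchy--Schwarz inequality, $I_T \le S_T$. The last inequality in \eqref{sandwich} follows from
\eqref{effort}--\eqref{running}, and the first is trivial.
\qed

\noindent
{\bf Proof of Corollary \ref{cor:disc}}\\
Given adapted controls $\beta^1, \beta^2, \dots$, let $\beta$ equal $\beta^k$ on $[(k-1)/r,k/r)$. Its variation on this
interval, including the jump at the left end, is at most $|\beta^{k-1}|_{(k-1)/r} + |\beta^k|_{k/r}$, with $\beta^0 = 0$.
Hence $I(r) \le 2 \sum_{k \ge 1} e^{1-k} I_{k/r}$. On the other hand, by Fubini's theorem,
$$
\tilde{I}(r/2) \ge \int_0^{\infty} \frac{r}{2} e^{-rt/2} \tilde{I}_t \, dt \ge (1 - e^{-1}) \sum_{k \ge 1} e^{-k} \tilde{I}_{2k/r}.
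$$
Now apply \eqref{sandwich} with $T = k/r$.
\qed

For the long-run problem we need a property of ground states. For $\theta > 0$, set
$$
e(\theta) := \inf \crl{\frac{1}{2} \|\nabla \varphi\|_2^2 + \theta \int f \varphi^2 dx :
\varphi \in H^1(\R^d), \ \|\varphi\|_2 = 1},
$$
and define $e_j(\theta)$ in the same way from $f_j$. Exchanging two infima shows that
\begin{equation} \label{spec}
\lambda_{\rm spec}(c) = \inf_{\theta > 0} \crl{\frac{\theta c^2}{2} + \frac{e(\theta)}{\theta}}.
\end{equation}

\begin{lemma} \label{lemma:ground}
If $f(x) \to \infty$ for $|x| \to \infty$, then $e_j(\theta) \uparrow e(\theta)$. If in addition $e(\theta) < \infty$,
there is a minimizer $\varphi \ge 0$ whose superlevel sets are convex.
\end{lemma}

\begin{proof}
Clearly, $e_j(\theta)$ is nondecreasing in $j$ and at most $e(\theta)$. So we may assume that its limit is finite. By convexity,
$f$ grows at least linearly, and then so does $f_1$. Hence $-\frac{1}{2} \Delta + \theta f_j$ has a positive normalized
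ground state $\varphi_j$. Ground states of convex potentials are log-concave by \cite[Theorem 6.1]{BL76}.

The sequence $(\varphi_j)$ is bounded in $H^1$, and $\int f_1 \varphi_j^2 dx$ is bounded. By Rellich's theorem, a
subsequence converges in $L^2$, a.e. and weakly in $H^1$ to a function $\varphi$ with $\|\varphi\|_2 = 1$. Weak lower
semicontinuity and Fatou's lemma give $\frac{1}{2} \|\nabla \varphi\|_2^2 + \theta \int f \varphi^2 dx \le \lim_j e_j(\theta)$.
The pointwise lower limit of the subsequence is a quasi-concave version of $\varphi$.
\end{proof}

\noindent
{\bf Proof of Theorem \ref{thm:long}}\\
The first inequality is trivial, and the last holds for $C \ge 1$ because $f \ge 0$.

For the second, let $D$ be a nonempty bounded open convex set. Jump at time $0$ to a uniformly distributed point of $D$, and
then reflect normally at $\partial D$. This defines an adapted control $\beta$ by \cite{Ta79}. The uniform distribution
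is stationary for $W + \beta$, and the Revuz measure of the reflecting local time is one half of the surface measure;
see \cite{BH90, BH91}. So $\E [|\beta|_T - |\beta|_0] = T \, {\rm Per}(D)/(2 {\rm Vol}(D))$, and $J_T(\beta)/T$ converges
to the ratio in the definition of $\lambda_{\rm refl}(c)$.

For the third, take $\theta$ with $e(\theta) < \infty$ and $\varphi$ from Lemma \ref{lemma:ground}. The sets
$D_v = \{\varphi^2 > v\}$ are convex and $\int_0^{\infty} {\rm Vol}(D_v) dv = 1$. By the coarea formula,
\begin{align*}
\int_0^{\infty} \brak{\int_{D_v} f dx + \frac{c}{2} {\rm Per}(D_v)} dv
&= \int f \varphi^2 dx + c \int \varphi |\nabla \varphi| dx\\
&\le \int f \varphi^2 dx + c \|\nabla \varphi\|_2 \le \frac{\theta c^2}{2} + \frac{e(\theta)}{\theta}.
\end{align*}
A convex set of finite positive volume is bounded and differs from its interior by a null set. So the left side is at least
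$\lambda_{\rm refl}(c)$, and \eqref{spec} gives the third inequality.

It remains to prove the fourth. Translating $f$ does not change the two sides, and subtracting $\min f$ changes them by
the same amount. So we may assume $f(0) = 0$. We first show that
\begin{equation} \label{mult}
\lambda_{\rm spec}(c) \le C_1 \tilde{\lambda}(c)
\end{equation}
for a universal $C_1 \ge 1$. Dividing $f$ by $c$, we can take $c = 1$. Let $\tilde{\lambda}(1) < \theta < \infty$. There are
arbitrarily large $T$ with $\tilde{I}_{2T} < 2 \theta T$ and $\sqrt{T} \le \theta T$. For each of them, Theorem
\ref{thm:finite} provides $(z,b)$ with $\E \int_0^T f(\xi^{z,b}_t) dt \le 16 \theta T$ and
$\E \int_0^T |b_t|^2 dt \le 9 C^2 \theta^2 T$, where $C$ is the constant of that theorem. Put $C_2 = 16 + 9C^2/2$. By \eqref{BD}
and $f_j \le f$,
$$
e^{-C_2 \theta^2 T} \le \E \exp \brak{- \theta \int_0^T f_j(z + W_t) dt}.
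$$
The Feynman--Kac semigroup of $\theta f_j$ has norm $e^{-e_j(\theta) t}$ on $L^2(\R^d)$. Dropping the integral over $[0,1]$
and splitting according to whether $|W_T| \le T^2$, we bound the right side by
$$
\|p_1\|_2 \, e^{-e_j(\theta)(T-1)} \, {\rm Vol}(\{|x| \le T^2\})^{1/2} + \p[|W_T| > T^2],
$$
where $p_1$ is the density of $W_1$. The last probability decays faster than exponentially. Letting $T \to \infty$ with
$d$ and $j$ fixed gives $e_j(\theta) \le C_2 \theta^2$. By Lemma \ref{lemma:ground} and \eqref{spec},
$\lambda_{\rm spec}(1) \le (C_2 + 1/2) \theta$. This proves \eqref{mult}.

Now let $\kappa = 1/C_1$. Convexity and $f(0) = 0$ imply $f(\kappa x) \le \kappa f(x)$. Replacing $\varphi$ with
$\kappa^{-d/2} \varphi(\cdot/\kappa)$ therefore multiplies $\int f \varphi^2 dx$ by at most $\kappa$, and it multiplies
$\|\nabla \varphi\|_2$ by $1/\kappa$. Together with \eqref{mult}, this yields
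$$
\lambda_{\rm spec}(c) \le \kappa \, \lambda_{\rm spec}(c/\kappa^2) \le \tilde{\lambda}(C_1^2 c),
$$
which is the fourth inequality with the constant $C_1^2$.
\qed

\noindent
{\bf Proof of Proposition \ref{prop:ex}}\\
(i) Let $-\beta^i$ interpolate $W^i$ linearly between time $0$ and the successive positive integers $k$ with $i(k) = i$.
On $[k,k+1]$, coordinate $i(k)$ of $W + \beta$ is centered with variance at most $1$. For a.e. $t \ge d$, one has
$\E |\dot{\beta}_t|^2 = 1$. So $\tilde{\lambda} \le 2$.

Now let $\beta$ be adapted, $T > d$ an integer with $J_T(\beta) < \infty$, and $X = W + \beta$. Set
$m = \lfloor \log_2 d \rfloor - 1$, and for $d \le k < T$,
$$
\zeta_k := \sum_{l=1}^m 2^{-(l-1)/2} \, {\rm sign} \brak{W^{i(k)}_{k - 2^{l-1}} - W^{i(k)}_{k - 2^l}}, \qquad
Z^k_t := \E [\zeta_k \mid {\cal F}_t].
$$
Then $|\zeta_k| \le 4$. Only the terms with $2^l > k-t$ contribute to $Z^k_t$. So $Z^k_t = 0$ for $t \le k - 2^m$, and
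$|Z^k_t|^2 \le 25/\max\{k-t,2\}$. Since $\beta$ is adapted, for $s \in [0,1)$,
$$
\E \edg{\zeta_k X^{i(k)}_{k+s}} = m \sqrt{2/\pi} + \E \int_{[0,k+s]} Z^k_t \, d\beta^{i(k)}_t.
$$
We sum over $k$. At a given time $t$, only indices $k \in (t-1,t+2^m)$ contribute, and they belong to different
coordinates. The resulting integrand against $d\beta$ has squared Euclidean norm at most $25(m + 3/2) \le 64m$.
Integrating over $s$, we obtain
$$
(T-d) \, m \sqrt{2/\pi} \le 4 \, \E \int_0^T f(t,X_t) dt + 8 \sqrt{m} \, \E |\beta|_T \le 8 \sqrt{m} \, J_T(\beta).
$$
Thus $\lambda \ge \sqrt{m}/11$.

(ii) For the anticipating control we use free-knot interpolation; cf. \cite{LS15}. Let $-\beta^i$ interpolate $W^i$
linearly between the successive times at which $W^i$ has moved by $1/2$. Then $|W^i + \beta^i| \le 1$. The gaps between
these times are i.i.d. copies of an integrable variable $\delta$ with $\p[\delta \le t] \le 2 e^{-1/(8t)}$. On a gap of length
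$\delta$, the speed is $1/(2\delta)$. Since $\E [\delta e^{1/(16 \delta)}] < \infty$, Wald's identity bounds
$\E \int_0^T e^{|\dot{\beta}^i_t|/8} dt$ by a universal multiple of $1 + T$.

If $M = d^{-1} \sum_i e^{|x_i|/8}$, then $d^{-1} \sum_i e^{|x_i|/(8M)} \le M^{1/M} \le 2$ by Jensen's inequality, and so
$\|x\| \le 8M$. Applying this to $x = \dot{\beta}_t$ shows that $\tilde{\lambda} \le C$.

Now let $\beta$ be adapted with $W + \beta \in [-1,1]^d$. Let $m$ be the largest integer with $d \ge \exp(4^{m+1})$, and
assume $m \ge 3$. Put $g = 3/m$. For $t_0 \ge 0$, define $t_k = t_{k-1} + g^2 4^{-k}$, $1 \le k \le m$, so that $t_m \le t_0 + 1$.
Write $\Delta_k$ for increments over $(t_{k-1},t_k]$. Starting from $G_0 = \{1, \dots, d\}$, set
$$
G'_k := \crl{i \in G_{k-1} : \Delta_k W^i \ge g}, \qquad
G_k := \crl{i \in G'_k : |\Delta_k \beta^i| \le 4^{k+1} \|\Delta_k \beta\|}.
$$
By the definition of the norm, $G'_k \setminus G_k$ has at most $2d \exp(-4^{k+1})$ elements. Since $\beta$ is adapted,
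$\# G'_k$ is binomial given ${\cal F}_{t_{k-1}}$, with success probability $\p[W^1_1 \ge 2^k] \ge \exp(-4^k)$.

Suppose that $\# G_{k-1} \ge d \exp(-2 \cdot 4^{k-1})$. By Chebyshev's inequality,
$\# G'_k \ge \frac{d}{2} \exp(-\frac{3}{2} 4^k)$, except with conditional probability at most
$\frac{4}{d} \exp(\frac{3}{2} 4^k)$. In that case $\# G_k \ge d \exp(-2 \cdot 4^k)$. The exceptional probabilities add up to
less than $1/2$. So $G_m$ is nonempty with probability at least $1/2$.

For $i \in G_m$, the process $W^i$ increases by at least $3$ on $[t_0,t_m]$, while $W^i + \beta^i$ increases by at most $2$.
It follows that
$$
\E \sum_{k=1}^m 4^{k+1} \|\Delta_k \beta\| \ge \frac{1}{2}.
$$
The integral of the left side over $t_0 \in [0,T-1]$ is at most $4 m g^2 = 36/m$ times the expected total variation of
$\beta$ on $[0,T]$. Hence $\lambda \ge m/72$, and $m$ is of order $\log \log d$.
\qed

\end{document}
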